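# SUBJECTIVE HIERARCHICAL BAYES ESTIMATION OF A NORMAL MEAN: HOW FAR CAN THE LOSS BE MOVED BEFORE MINIMAXITY IS LOST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Berger and Robert showed that a hierarchical Bayes estimator of a $p$-variate normal mean, with known covariance and a constant prior on the first stage variance, is minimax under one particular quadratic loss whatever prior is given to the first stage mean. In one example they found numerically that a weight in this loss could be raised from 1 to 1.7. We ask how this margin depends on the prior $G$ for the mean, when $G$ is proper and carried by a regression subspace of dimension $\ell$.

For $p-\ell\ge2$, minimaxity survives all small changes of the loss if and only if $G$ gives mass $O(|z|^{-p})$ to the unit ball about $z$. A Student prior therefore needs at least $p-\ell$ degrees of freedom. With fewer, the estimator of exchangeable means from independent observations is minimax under sum of squares error only if the sampling variances are exactly equal.

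Sharper results hold when $p-\ell\ge3$ and the sampling covariance is a multiple of the identity. The estimator is minimax for every uniform prior on an $\ell$-dimensional convex set if and only if the eigenvalues $\lambda_1\le\dots\le\lambda_p$ of the loss matrix satisfy $(p-\ell)\lambda_p\le2(\lambda_1+\dots+\lambda_{p-\ell-1})$. For a spherical normal prior with variance $A\to\infty$, the margin in any direction that weights the residuals unequally is asymptotic to an explicit multiple of $A^{-1/2}$. It is asymptotically $\sqrt2$ times the margin that the unbiased estimator of risk can verify.

*Key Words and Phrases:* Hierarchical Bayes estimation; Second stage prior distributions; Minimaxity; Robustness to the loss; Unbiased estimator of risk; Borell–Brascamp–Lieb inequality.

## 1. INTRODUCTION

Let $X\sim\mathcal N_p(\theta,\Sigma)$, with $p\ge3$ and $\Sigma$ known, and let $\theta$ be estimated under the loss

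$$L(\theta,\delta)=(\theta-\delta)^tQ(\theta-\delta),\qquad Q\text{ positive definite}.\tag{1.1}$$

An estimator is minimax when its risk never exceeds $\operatorname{tr}(Q\Sigma)$.

A common hierarchical model takes $\theta\sim\mathcal N_p(\mu,\sigma_\pi^2I)$, gives $\sigma_\pi^2$ a constant density, and gives $\mu$ a subjective prior $G$. For $\Sigma=Q=I$, Berger and Robert (1990) proved that the posterior mean $\delta^{HB}$ is minimax for every $G$. Their argument needs $Q$ to be exactly matched to the model. Since a loss is seldom known exactly, they also examined other $Q$ numerically, in the following example.

**Example 1.** A child's IQ is tested in seven successive years, with $X\sim\mathcal N_7(\theta,100I)$ and $\mu=\beta\mathbf 1$. The last year is given extra weight, so $Q=\operatorname{diag}(1,\dots,1,q)$. With $\beta\sim\mathcal N(100,225)$, the unbiased estimator of risk was found to stay below the minimax risk for $1\le q\le1.7$.

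One might expect a similar margin for any reasonable prior on $\beta$. The results below give the following picture. The first two rows follow from classical results, and the others are new.

| Prior for $\beta$ | Values $q\ge1$ for which $\delta^{HB}$ is minimax |
|---|---|
| Point mass | $q\le12/7$ |
| Constant density | $q\le16/9$ |
| Uniform on any interval | all $q\le5/3$, and no $q>12/7$ |
| Normal with variance $v\to\infty$ | $q\le q(v)$, where $q(v)-1\sim\sqrt{70/(9v)}$ |
| Student, $\alpha\ge6$ degrees of freedom | at least all $q$ close enough to 1 |
| Student, $\alpha<6$, any location and scale | $q=1$ only |

Thus the heavy tails usually recommended for Bayesian robustness can remove all robustness of minimaxity to the loss. A vague normal prior also behaves quite differently from the constant prior that it is meant to approximate. □

Section 2 sets up the model. Section 3 characterizes the priors that leave a margin. Section 4 gives the exact condition on the loss for the class of uniform priors on convex sets. Section 5 treats vague normal priors, and Section 6 contains some discussion.

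Minimaxity for all $G$ rests on the superharmonicity condition of Stein (1981) and its preservation under mixing, used by George (1986). Related results with subjective hyperpriors are in Berger and Chen (1987). Fourdrinier, Strawderman and Wells (1998) treat spherical priors whose marginals are not superharmonic, and Bhagwat, Strawderman and George (2026) construct proper minimax mixtures for finitely many targets; both take $\Sigma=Q=I$. Minimaxity under general $Q$, or under classes of losses, is studied in Bock (1975), Brown (1975), Berger (1976a,b, 1980), Shinozaki (1980), Tan (2015), and Maruyama, Brown and George (2022). The exact conditions known to us concern shrinkage toward one fixed point or subspace, and they yield the first two rows of the table. We know of no earlier result on how the set of minimax losses depends on $G$.

## 2. THE HIERARCHICAL BAYES ESTIMATOR

### 2.1 THE PRIOR DISTRIBUTION

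Let $H$ be a subspace of dimension $\ell$, put $k=p-\ell$, and let $P$ be the orthogonal projection onto $H^\perp$. The first stage prior is $\mathcal N_p(\mu,\Sigma_\pi)$, where $\Sigma_\pi$ depends on a scalar $t$. At the second stage $t$ has constant density on $(0,\infty)$ and, independently, $\mu$ has a probability distribution $G$ on $H$. We consider two cases.

*Case 1:* $\Sigma_\pi=tI$. Put $D=\Sigma$.

*Case 2:* $\Sigma_\pi=(1+t)I-\Sigma$, where $\Sigma\le I$. Put $D=I$.

These correspond to Examples 3 and 4 of Berger and Robert (1990), the latter in coordinates that make their matrix $C$ the identity. The cases coincide when $\Sigma=I$, to which $\Sigma=\sigma^2I$ reduces by scaling.

Write $\phi_V$ for the $\mathcal N_p(0,V)$ density and $\Phi(x)=|x|^{2-p}$, and define $c_p$ by $\int_0^\infty\phi_{tI}\,dt=c_p\Phi$. In both cases the marginal density of $X$ is, up to a constant,

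$$m(x)=\int m_0(x-\mu)\,dG(\mu),\qquad m_0=c_p^{-1}\int_0^\infty\phi_{D+tI}\,dt.\tag{2.1}$$

The posterior mean is $\delta^{HB}(x)=x+\Sigma g(x)$, where $g=\nabla\log m$.

### 2.2 THE UNBIASED ESTIMATOR OF RISK

Put $\tilde Q=\Sigma Q\Sigma$ and

$$S=2\,\frac{\nabla^2m}{m}-gg^t,$$

where $\nabla^2m$ is the Hessian. Both $g$ and $S$ are bounded, by Lemma 2.1 below. Stein's identity therefore gives (cf. Berger and Robert (1990), Corollary 3.4)

$$R(\theta,\delta^{HB})-\operatorname{tr}(Q\Sigma)=E_\theta\operatorname{tr}\{\tilde QS(X)\}.\tag{2.2}$$

Let $\mathcal M(G)$ be the set of positive definite $\tilde Q$ for which $\delta^{HB}$ is minimax. Let $\hat{\mathcal M}(G)$ be the subset for which $\operatorname{tr}\{\tilde QS(x)\}\le0$ for all $x$. The latter is what the numerical method of Berger and Robert tests. Both sets are convex cones.

The heat equation gives $\Delta m_0=-2c_p^{-1}\phi_D$. Hence

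$$d\equiv-\Delta m/m>0,\qquad T\equiv-\operatorname{tr}S=2d+|g|^2>0,\tag{2.3}$$

and both cones contain $I$ for every $G$.

### 2.3 BOUNDS ON THE MARGINAL DENSITY

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $n(x)=\int\langle x-\mu\rangle^{-p}dG(\mu)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**LEMMA 2.1.** *The following hold, with constants that do not depend on $G$.*

(i) *For every multi-index $\nu$, $\partial^\nu(m_0-\Phi)(x)=o(|x|^{2-p-|\nu|})$ as $|x|\to\infty$. In particular, $m_0(x)\asymp\langle x\rangle^{2-p}$ and $|\partial^\nu m_0(x)|\le C\langle x\rangle^{2-p-|\nu|}$.*

(ii) $\displaystyle |g|\le\frac{C}{\langle Px\rangle},\qquad \|\nabla^2m\|+\frac{|\nabla m|^2}{m}\le Cn\le\frac{Cm}{\langle Px\rangle^{2}},\qquad\|\nabla^3m\|\le\frac{Cn}{\langle Px\rangle}.$

(iii) $\displaystyle\|E_\theta S(X)-S(\theta)\|\le\frac{C\,n(\theta)}{m(\theta)\langle P\theta\rangle}.$

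*Proof.* We have $R^{p-2}m_0(Rx)=c_p^{-1}\int_0^\infty\phi_{R^{-2}D+sI}(x)\,ds$. The covariance matrices here have bounded condition number, so on $|x|=1$ each derivative of the integrand is at most $C\min(1,s^{-p/2})$. Dominated convergence gives (i).

Part (ii) follows from (i), the Cauchy–Schwarz inequality, and $|x-\mu|\ge|Px|$.

By (ii), the first derivatives of $S$ are bounded by $Cn/(m\langle Px\rangle)$. Since $\langle x+w\rangle\le\sqrt2\langle x\rangle\langle w\rangle$, this bound grows by a factor of at most $C\langle w\rangle^{2p-1}$ when $x$ moves by $w$. The mean value theorem gives (iii). □

The next result is the tail condition of Berger (1976b), adapted to our setting. It bounds the margin for every proper $G$. Throughout, $\lambda_1\le\dots\le\lambda_p$ are the eigenvalues of $\tilde Q$.

**PROPOSITION 2.2.** *If $\ell<p$ and $\tilde Q\in\mathcal M(G)$, then $(p+2)\lambda_p\le2\operatorname{tr}\tilde Q$.*

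*Proof.* Let $u\notin H$ be a unit vector, so that $|Ru-\mu|\ge cR$ for all $\mu\in H$. By Lemma 2.1(i) and dominated convergence,

$$R^2S(Ru)\to2\nabla^2\Phi(u)-\nabla\Phi(u)\nabla\Phi(u)^t=(p-2)\{(p+2)uu^t-2I\}.$$

By Lemma 2.1(ii) and (iii), $R^2E_{Ru}S(X)$ has the same limit. Apply (2.2), and note that such $u$ are dense in the unit sphere. □

## 3. EXISTENCE OF A MARGIN

### 3.1 THE TAIL CRITERION

For a symmetric matrix $B$, define

$$\gamma(B)=k\max\{e^tBe:\ e\in H^\perp,\ |e|=1\}-\operatorname{tr}(PB).$$

Then $\gamma(B)\ge0$, with equality exactly when $PBP$ is a multiple of $P$.

**THEOREM 3.1.** *Suppose $k\ge2$, in Case 1 or Case 2, and consider the condition*

$$\sup_{z\in H}\ |z|^p\,G(|\mu-z|\le1)<\infty.\tag{3.1}$$

(i) *If (3.1) holds, then $\hat{\mathcal M}(G)$, and hence $\mathcal M(G)$, contains a neighborhood of $I$.*

(ii) *If (3.1) fails, then $\gamma(\tilde Q)=0$ for every $\tilde Q\in\mathcal M(G)$. In particular, $\mathcal M(G)$ has empty interior.*

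The mechanism is as follows. Far out along $H$, the bulk of $G$ contributes a nearly constant term to $m$, and the nearby mass adds a small harmonic bump. The Hessian term of $S$ is linear in the size of the bump, while the helpful term $-gg^t$ is only quadratic in it. Condition (3.1) ensures that the slope of the bulk term can pay for the bump.

The proof of (ii) uses the following lemma, which is proved in Appendix I.

**LEMMA 3.2.** *Let $f$ be continuous on $\mathbb R^\ell$, with $\int f>0$ and $|f(\zeta)|\le C\langle\zeta\rangle^{-p}$, where $p\ge\ell+2$. For each $M$ there are $c_0>0$ and $L<\infty$ with the following property. If a measure $\nu$ gives mass at most $M$ to every unit ball and $\int\langle\eta\rangle^{-p}d\nu(\eta)\ge\frac12$, then $(f*\nu)(\zeta)\ge c_0$ for some $|\zeta|\le L$.*

*Proof of Theorem 3.1.* (i) Let $|x|\to\infty$, and split (2.1) according to whether $|x-\mu|<|x|/2$.

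On the near part, (3.1) says that unit balls have mass $O(|x|^{-p})$. Since $p-1>\ell$, summing over a lattice of unit balls in $H$ gives

$$\int_{|x-\mu|<|x|/2}\langle x-\mu\rangle^{1-p}dG(\mu)=O(|x|^{-p}).$$

So the near part contributes $O(|x|^{-p})$ to $n$ and to $\nabla m$, and $O(|x|^{1-p})$ to $m$. Dominated convergence applies to the far part, and we obtain

$$n=O(|x|^{-p}),\qquad m\sim|x|^{2-p},\qquad|\nabla m|\sim(p-2)|x|^{1-p}.$$

Hence $\|S\|\le C\langle x\rangle^{-2}$. Also $T\ge c\langle x\rangle^{-2}$: use $T\ge|g|^2$ for large $|x|$, and (2.3) on compact sets. Thus $\operatorname{tr}(\tilde QS)=-T+\operatorname{tr}\{(\tilde Q-I)S\}\le0$ whenever $\|\tilde Q-I\|$ is small enough.

(ii) Suppose that (3.1) fails and $\gamma(\tilde Q)>0$. Let $e$ attain the maximum in the definition of $\gamma(\tilde Q)$.

*Step 1: the kernel.* Put $\kappa=\operatorname{tr}(\tilde Q\nabla^2\Phi)$, and $f(\zeta)=\kappa(\zeta+e)$ for $\zeta\in H$. Consider the symmetric matrix $J=\int_H\nabla^2\Phi(\zeta+e)\,d\zeta$.

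For $v\in H$, $Jv$ is the integral of a derivative along $H$, so $Jv=0$. For $v$ orthogonal to $H$ and $e$, we have $Jv=-c_1v$, where $c_1=(p-2)\int_H\langle\zeta\rangle^{-p}d\zeta$. Finally, $\operatorname{tr}J=0$. Hence $J=c_1(kee^t-P)$ and $\int_Hf=c_1\gamma(\tilde Q)>0$.

Take $c_0$ and $L$ from Lemma 3.2, with $M=2^{p/2}4^p$.

*Step 2: choice of a location and a scale.* We use a doubling argument of the kind familiar in blow-up analysis. Fix $K\ge2\cdot4^p$. For $r\ge1$ and $z\in H$, put

$$n_r(z)=\int(|z-\mu|^2+r^2)^{-p/2}dG(\mu).$$

The function $|z|^pn_r(z)$ is continuous, vanishes at 0, and is unbounded because (3.1) fails. Let $z_r$ be a point of least norm at which it equals $K$, and put $R=R(r)=|z_r|$. Then

$$K=R^pn_r(z_r)\le2^p+(R/r)^p\,G(|\mu|\ge R/2).$$

This shows first that $R\ge r$, and then that $R/r\to\infty$ as $r\to\infty$. Consequently $R(2r)\ge2R(r)$ for arbitrarily large $r$; otherwise $R(2^jr)/2^j$ would eventually decrease in $j$. We let $r\to\infty$ through such values.

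Since $n_r\le2^pn_{2r}$, we have $|z|^pn_r(z)\le2^pK$ for $|z|\le2R$. Hence

$$n_r(z)\le4^pKR^{-p}\qquad\text{for }|z-z_r|\le R/2.\tag{3.2}$$

*Step 3: the Hessian term.* Let $G_1$ be the restriction of $G$ to $|\mu-z_r|\le R/4$. Let $\nu$ be $R^p/(Kr^p)$ times the image of $G_1$ under $\mu\mapsto(\mu-z_r)/r$. By (3.2), $\nu$ gives mass at most $M$ to unit balls once $r\le R/4$. Also

$$\int\langle\eta\rangle^{-p}d\nu\ge1-4^p/K\ge\tfrac12.$$

Choose $\zeta$ by Lemma 3.2, and put $\theta=z_r+r(\zeta+e)$. Since $\kappa$ is homogeneous of degree $-p$,

$$\int\kappa(\theta-\mu)\,dG_1(\mu)=KR^{-p}(f*\nu)(\zeta)\ge c_0KR^{-p}.$$

From here on, $c$ and $C$ do not depend on $K$, and $o(1)$ refers to $r\to\infty$ with $K$ fixed. The rest of $G$ lies at distance at least $R/8$ from $\theta$, and (3.2) gives $n(\theta)\le4^pKR^{-p}$. By Lemma 2.1(i),

$$\operatorname{tr}\{\tilde Q\nabla^2m(\theta)\}\ge\{c_0K-C-o(1)\}R^{-p}.$$

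*Step 4: the gradient term.* Since $|\theta|\le2R$, we have $m(\theta)\ge cR^{2-p}$. Hölder's inequality, applied to $G_1$, gives

$$|\nabla m(\theta)|\le CR^{1-p}+C\,G(|\mu|\ge R/2)^{1/p}\,n(\theta)^{1-1/p}\le\{C+o(1)\}R^{1-p}.$$

Combining these bounds with Lemma 2.1(iii), in which $|P\theta|=r$, yields

$$m(\theta)\,E_\theta\operatorname{tr}\{\tilde QS(X)\}\ge\{2c_0K-C-o(1)\}R^{-p}.$$

This is positive if $K$ is chosen large and then $r$ is chosen large. Thus $\delta^{HB}$ is not minimax. □

### 3.2 NORMAL AND STUDENT SECOND STAGE PRIORS

**COROLLARY 3.3.** *Let $1\le\ell\le p-2$ and $\mu=W\beta$, where $W$ is a $p\times\ell$ matrix of full rank. If $\beta$ is normal, then $I$ is an interior point of $\mathcal M(G)$. If $\beta$ has a nondegenerate $\ell$-variate Student distribution with $\alpha$ degrees of freedom, then $I$ is an interior point if and only if $\alpha\ge p-\ell$.*

*Proof.* A normal distribution satisfies (3.1). For the Student distribution, $G(|\mu-z|\le1)\asymp\langle z\rangle^{-\alpha-\ell}$. □

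**COROLLARY 3.4.** *Let $\mu=\beta\mathbf 1$, $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $Q=\operatorname{diag}(q_i)$. Let $\beta$ have a Student distribution with $\alpha<p-1$ degrees of freedom. Then $\delta^{HB}$ is minimax if and only if $q_i\sigma_i^4$ is the same for all $i$. In particular, for $Q=I$ it is minimax if and only if the $\sigma_i^2$ are equal.*

*Proof.* Sufficiency is (2.3). For necessity, apply Theorem 3.1(ii) to the unit vectors $(e_i-e_j)/\sqrt2\in H^\perp$, where the $e_i$ are the coordinate vectors. It follows that $q_i\sigma_i^4+q_j\sigma_j^4$ is the same for all pairs $i\ne j$. Since $p\ge3$, the terms are all equal. □

**Example 1 (continued).** These corollaries give the last two rows of the table. Proposition 2.2 reads $9q\le2(6+q)$, so no proper prior on $\beta$ allows $q>12/7=1.714\ldots$ This agrees closely with the value 1.7 found numerically. □

## 4. UNIFORM SECOND STAGE PRIORS

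Theorem 3.1 gives no size for the margin. For uniform priors on convex sets there is an explicit margin that does not depend on the size or shape of the set.

Let $\mathcal U_\ell$ be the class of distributions of $\mu=W\beta$, where $W$ is any $p\times\ell$ matrix of full rank and $\beta$ is uniform on any compact convex $\Omega\subset\mathbb R^\ell$ with nonempty interior. Let $\mathcal U_0$ consist of the point mass at 0.

**THEOREM 4.1.** *In Case 2, with $k=p-\ell\ge3$, the following are equivalent.*

(a) $k\lambda_p\le2(\lambda_1+\dots+\lambda_{k-1})$.

(b) *$\tilde Q\in\hat{\mathcal M}(G)$ for every $G\in\mathcal U_\ell$.*

(c) *$\delta^{HB}$ is minimax for every $G\in\mathcal U_\ell$.*

*In particular, $\lambda_p/\lambda_1\le2-2/k$ implies (c), and this constant cannot be increased.*

For $\ell=0$, (a) is the classical condition $(p+2)\lambda_p\le2\operatorname{tr}\tilde Q$ of Bock (1975) and Berger (1976a, 1980).

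In the rest of the paper $\xi=1+t$, $E^*$ denotes posterior expectation given $x$, and $b=E^*[\xi^{-1}]\le1$. With $w=(x-\mu)/\xi$, differentiating (2.1) in Case 2 gives

$$g=-E^*w,\qquad\nabla^2m/m=E^*[ww^t]-bI.\tag{4.1}$$

**LEMMA 4.2.** *In Case 2, $m_0^{-1/(p-2)}$ is convex.*

*Proof.* Take $G$ to be the point mass at 0, and regard $m_0$ as a function of $r=|x|$. Then $m_0'/m_0=-rb$. Taking the trace in (4.1) gives $m_0''/m_0=(p-1)b-d$. Integrating the $\xi$-derivative of $\xi^{1-p/2}e^{-r^2/2\xi}$ over $(1,\infty)$ gives $r^2b=p-2-d$. Therefore

$$\frac{p-1}{p-2}\Big(\frac{m_0'}{m_0}\Big)^2-\frac{m_0''}{m_0}=d\Big(1-\frac{p-1}{p-2}\,b\Big).$$

By the monotone likelihood ratio property, $b$ decreases in $r$, and $b=(p-2)/p$ at $r=0$. So the right side is positive. Thus $m_0^{-1/(p-2)}$ is an increasing convex function of $|x|$. □

**LEMMA 4.3.** *In Case 2, if $G\in\mathcal U_\ell$ and $k\ge3$, then*

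$$-2bI\le S\le\frac{k}{k-2}\,gg^t\qquad\text{and}\qquad T\ge(k-2)b.$$

*Proof.* The lower bound on $S$ follows from (4.1), since $E^*[ww^t]\ge gg^t$.

For the upper bound we use the following form of the Borell–Brascamp–Lieb inequality (Borell (1975), Brascamp and Lieb (1976)). If $U$ is positive and convex on $\mathbb R^p\times\Omega$ and $s>\ell$, then $\{\int_\Omega U(x,\beta)^{-s}d\beta\}^{-1/(s-\ell)}$ is convex in $x$. By Lemma 4.2 we may take $U=m_0(x-W\beta)^{-1/(p-2)}$ and $s=p-2$. Hence $m^{-1/(k-2)}$ is convex, that is, $\nabla^2m/m\le\frac{k-1}{k-2}gg^t$. This is the stated upper bound.

For the bound on $T$, fix $x$. The point $\beta^*=E^*[\beta/\xi]/b$ lies in $\Omega$. Translating $\Omega$ by $-\beta^*$ and $x$ by $-W\beta^*$, we may assume $\beta^*=0$. Then $g=-bx$ by (4.1). For $s\ge1$, a change of variables gives

$$m(sx)=\frac{s^{2-k}}{c_p|\Omega|}\int_{\Omega/s}\int_{s^{-2}}^\infty\phi_{\xi I}(x-W\beta)\,d\xi\,d\beta.$$

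Since $0\in\Omega$, we have $\Omega/s\subset\Omega$. Replacing $\Omega/s$ by $\Omega$ therefore gives an upper bound, with equality at $s=1$. Comparing right derivatives at $s=1$ yields $x^tg\le2-k+d$, that is, $b|x|^2\ge k-2-d$. Hence

$$T=2d+b^2|x|^2\ge(k-2)b+(2-b)d\ge(k-2)b.\qquad\square$$

*Proof of Theorem 4.1.* Assume (a). Put $s=T/(k-2)$, and write $S=S_+-S_-$ in terms of its positive and negative parts. Lemma 4.3 and $|g|^2\le T$ give

$$\operatorname{tr}S_+\le ks,\qquad S_-\le2sI.$$

With $\lambda=\lambda_{k-1}$, it follows that

$$\begin{aligned}\operatorname{tr}(\tilde QS)&=\operatorname{tr}\{(\tilde Q-\lambda I)S_+\}+\operatorname{tr}\{(\lambda I-\tilde Q)S_-\}-\lambda(k-2)s\\&\le(\lambda_p-\lambda)ks+2s\sum_{i<k}(\lambda-\lambda_i)-\lambda(k-2)s\\&=s\Big(k\lambda_p-2\sum_{i<k}\lambda_i\Big)\le0.\end{aligned}$$

This proves (b), and (b) implies (c) by (2.2).

Now assume (c). Let $H$ be spanned by eigenvectors for $\lambda_k,\dots,\lambda_{p-1}$, and let $G$ be uniform on the ball of radius $L$ in $H$. Let $L\to\infty$. Because $p-2>\ell$, the function $\int_{|\mu|\le L}m_0(x-\mu)\,d\mu$ and its derivatives converge to $\int_Hm_0(x-\mu)\,d\mu$ and its derivatives. The limit is a multiple of the $k$-dimensional version of $m_0$, evaluated at $Px$.

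The matrices $S$ are bounded uniformly in $L$, so the inequality $E_\theta\operatorname{tr}(\tilde QS)\le0$ passes to the limit. Apply Proposition 2.2 in dimension $k$ to the restriction of $\tilde Q$ to $H^\perp$. This gives $(k+2)\lambda_p\le2(\lambda_p+\lambda_1+\dots+\lambda_{k-1})$, which is (a).

Finally, $\lambda_p/\lambda_1\le2-2/k$ implies (a), and the two are equivalent when $\lambda_1=\dots=\lambda_{k-1}$. □

**Example 1 (continued).** Here $k=6$, so every $q\le5/3$ is allowed for every interval. The case $\ell=0$ of the theorem gives $q\le12/7$ for a point mass. For the constant prior, the same case applies in dimension 6 to $PQP$. Its nonzero eigenvalues are 1, five times, and $1+\frac67(q-1)$, which gives $q\le16/9$. □

## 5. VAGUE NORMAL SECOND STAGE PRIORS

In this section $\Sigma=I$, $\ell\ge1$, $k\ge3$, and $G_A$ is the normal distribution on $H$ with mean 0 and variance $A$ in every direction. By Corollary 3.3 there is a margin for each $A$. For a symmetric matrix $B$, define

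$$\varepsilon(A)=\sup\{\varepsilon\ge0:\ I+\varepsilon B\in\mathcal M(G_A)\},$$

and define $\hat\varepsilon(A)$ in the same way from $\hat{\mathcal M}(G_A)$. The following two results are proved in Appendix II.

**THEOREM 5.1.** *If $\gamma(B)>0$, then as $A\to\infty$,*

$$\hat\varepsilon(A)\sim\frac{p-2}{\gamma(B)\sqrt{(k-1)A}}\qquad\text{and}\qquad\varepsilon(A)\sim\sqrt2\,\hat\varepsilon(A).$$

**PROPOSITION 5.2.** *If $Q$ is fixed and $\gamma(Q)>0$, then*

$$\liminf_{A\to\infty}\ \sup_\theta R(\theta,\delta^{HB})>\operatorname{tr}Q.$$

The factor $\sqrt2$ arises from the term $d$ in (2.3). This term protects minimaxity near $H$, and it decays like $e^{-r^2/2}$ at distance $r$ from $H$. Its expectation decays only like $e^{-r^2/4}$. The risk is therefore protected out to a distance $\sqrt2$ times as large as its unbiased estimator is.

**Example 1 (continued).** If $\beta$ has variance $v$, then $A=7v/100$. Also $B=e_7e_7^t$ and $\gamma(B)=30/7$, which gives the fourth row of the table. For $1<q\le12/7$, the estimator is minimax both at $v=0$ and under the constant prior. Yet by Proposition 5.2 its maximum risk exceeds the minimax risk, by an amount bounded away from zero, for all large finite $v$. □

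## 6. DISCUSSION

Theorem 5.1 bears on the numerical verification of minimaxity. If the unbiased estimator of risk exceeds the minimax risk somewhere, it does not follow that the estimator fails to be minimax. Gaps between risks and their unbiased estimators are known in other settings (cf. Moore and Brook (1978)). Here the gap occurs in the very family of estimators for which the method was illustrated. For large $A$, the method misses the fraction $1-1/\sqrt2$ of the true margin.

The failures of minimaxity found here are bounded in size. Since $S$ is bounded uniformly in $G$, the excess risk is at most $C\|\tilde Q-I\|$. What depends so strongly on $G$ is whether the exact frequentist guarantee survives. When that guarantee matters and the loss is uncertain, Theorem 4.1 favors expressing vague knowledge through a wide convex range.

Some questions are not settled here. Theorem 3.1 does not cover $k\le1$. Theorem 5.1 is a limiting statement, and it is not a usable approximation at $v=225$ in Example 1. For that value we have shown only that the threshold for $q$ lies in $(1,12/7]$.

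## APPENDIX I

*Proof of Lemma 3.2.* If the lemma fails, there are measures $\nu_j$ satisfying the hypotheses with $f*\nu_j<1/j$ on $|\zeta|\le j$. A subsequence converges vaguely to some $\nu$. The bound on unit balls makes the tails of $\int\langle\eta\rangle^{-p}d\nu_j$ uniformly small. Hence $\nu\ne0$ and $f*\nu\le0$ everywhere.

For $L>0$, put $\chi(\zeta)=(1-|\zeta|/L)_+$, $F=\nu*\chi$ and $M_L=\sup F\in(0,\infty)$. Every ball of radius $L/2$ has $\nu$-mass at most $2M_L$. So balls of radius $L$ have mass at most $CM_L$, and $F$ has Lipschitz constant at most $CM_L/L$, where $C$ depends only on $\ell$.

At a point where $F\ge M_L/2$, we therefore have

$$f*F\ge M_L\Big\{\frac12\int f-\frac CL\int|\zeta|\,|f(\zeta)|\,d\zeta\Big\}.$$

The last integral is finite because $p\ge\ell+2$, so the right side is positive for large $L$. But $f*F=(f*\nu)*\chi\le0$, a contradiction. □

## APPENDIX II

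Write $x=z+y$ with $z\in H$ and $y\in H^\perp$. Put $\rho=|z|$, $r=|y|$ and $\tau=\rho^2/A$. Abbreviate $\gamma=\gamma(B)$, and set

$$\varepsilon_0=\frac{p-2}{\gamma\sqrt{(k-1)A}}.$$

Constants do not depend on $A\ge1$. The marginal $m$ is proportional to $N=\int_1^\infty F(\xi)\,d\xi$, and $\xi$ has posterior density $F/N$, where

$$F(\xi)=\xi^{-k/2}(\xi+A)^{-\ell/2}\exp\Big\{-\frac{r^2}{2\xi}-\frac{\rho^2}{2(\xi+A)}\Big\}.$$

Put $a=E^*[(\xi+A)^{-1}]\le\min(b,1/A)$ and $h=(1+\tau)a$. Then

$$d=2F(1)/N,\qquad g=-(az+by),\qquad T=2d+\rho^2a^2+r^2b^2.$$

### I. Preliminary estimates

With $\bar w=z/(\xi+A)+y/\xi$, we have

$$\nabla^2m/m=E^*[\bar w\bar w^t]-a(I-P)-bP.$$

Taking traces gives $E^*|\bar w|^2=\ell a+kb-d\le pb$. The $H$-component of $\bar w$ has mean square at most $\tau a$, so the $H^\perp$-component has mean square $kb+O(d+h)$. Therefore, with $u=y/r$ (any unit vector in $H^\perp$ if $r=0$),

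$$\|S\|\le Cb,\qquad\operatorname{tr}(BS)=2b\{k\,u^tBu-\operatorname{tr}(PB)\}+O\big(T+h+\sqrt{hb}\,\big).\tag{A1}$$

Integrating $(\xi F)'$ over $(1,\infty)$ gives

$$\rho^2E^*[\xi(\xi+A)^{-2}]+r^2b+d=k-2+\ell(1-Aa),$$

and hence

$$\rho^2a+r^2b+d\ge k-2+\ell(1-Aa).\tag{A2}$$

Next, $m$, $am$ and $bm$ are multiples of the convolutions of $G_A$ with the kernels $\int_1^\infty\omega(\xi)\phi_{\xi I}\,d\xi$, for $\omega=1$, $(\xi+A)^{-1}$ and $\xi^{-1}$. The logarithmic gradient of such a kernel at $x$ has length $|x|$ times the mean of $1/\xi$ under the weight $\omega(\xi)\phi_{\xi I}(x)$. In each case $\xi\omega(\xi)$ is nondecreasing. So this mean is largest for $\omega=\xi^{-1}$, where it is $O(\langle x\rangle^{-2})$. Thus

$$|\nabla\log m|+|\nabla\log a|+|\nabla\log b|\le C/\langle y\rangle.\tag{A3}$$

Now let $\theta=z+y$ and $X=\theta+Z_1+Z_2$, with $Z_1\in H$ and $Z_2\in H^\perp$. By (A3),

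$$\log\frac{d(X)}{d(\theta)}=-y^tZ_2-\frac{|Z_2|^2}2-\frac{2z^tZ_1+|Z_1|^2}{2(A+1)}+O(|Z_1|+|Z_2|).$$

Jensen's inequality gives the first statement below, and completing the square in $Z_2$ gives the second:

$$E_\theta d(X)\ge c\,d(\theta);\qquad E_\theta d(X)=d(\theta)\,e^{r^2/4+O(1+r)}\quad\text{if }\rho\le A.\tag{A4}$$

Restricting the other terms of $T$ to $|X-\theta|\le1$ and using (A3), we also get

$$E_\theta T(X)\ge c\,T(\theta),\qquad E_\theta b(X)\le C\,b(\theta).\tag{A5}$$

Finally, (A3) and dominated convergence give the following *averaging property*. If $\rho\to\infty$ and $r\to\infty$, then the expectations of $b$, $h$, $\rho^2a^2$ and $r^2b^2$ are asymptotic to their values at $\theta$. Also $E_\theta[b\,uu^t]=b(\theta)\{u(\theta)u(\theta)^t+o(1)\}$.

**LEMMA A1.** *Let $A\to\infty$ along a sequence of points at which $T=O(b/\sqrt A)$. Then $r^2\ge\log A-O(1)$, $\tau\asymp\log A$, $h=o(b)$, $d\ge cbe^{-r^2/2}$, and*

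$$\rho^2a^2+r^2b^2\ge\{2-o(1)\}\,b\gamma\varepsilon_0\,\frac r{\sqrt{\log A}}.\tag{A6}$$

*Proof.* The hypothesis gives $r^2b+d=O(A^{-1/2})$. By (A2), $\rho^2a\ge\frac12$ eventually, so $\tau\ge\frac12$. Also $a\le2\rho^2a^2=O(b/\sqrt A)$. It follows that $r^2a=O(1/A)$, and so $r^2=O(\tau)$. In particular, $r\le\rho$ eventually.

On $\xi>A^{2/3}$ we have $\xi^{-1}\le2A^{1/3}(\xi+A)^{-1}$. This range therefore contributes $O(A^{1/3}a)=o(b)$ to $b$, and

$$bN\sim\int_1^{A^{2/3}}\xi^{-1}F\,d\xi\le CA^{-\ell/2}e^{-\tau(1-o(1))/2}.\tag{A7}$$

Integrating over $2\rho^2\le\xi\le3\rho^2$ gives $N\ge c\rho^{2-p}$. Also $b\ge c\sqrt A\,\rho^2a^2\ge c\sqrt A\,\rho^{-2}$. Substituting these in (A7) gives

$$e^{\tau(1-o(1))/2}\le CA^{(k-1)/2}\tau^{p/2},$$

so $\tau\le\{k-1+o(1)\}\log A$. In particular, $h=o(b)$.

On $\xi\le A^{2/3}$ we now have $F(\xi)\le2F(1)\xi^{-k/2}e^{r^2/2}$ eventually. Thus (A7) gives $b\le Cde^{r^2/2}$. Since $d=O(b/\sqrt A)$, this forces $r^2\ge\log A-O(1)$. Together with $r^2=O(\tau)$, it follows that $\tau\asymp\log A$.

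Now (A2) gives $\rho^2a(1+\ell/\tau)\ge p-2-o(1)$. Therefore

$$\rho^2a^2+r^2b^2\ge2\rho a\,rb\ge\{2-o(1)\}\,b\,(p-2)\,r/\rho,$$

and the upper bound on $\tau$ yields (A6). □

For the next lemma, define

$$\Lambda=A^{-\ell/2}e^{-\tau/2},\qquad J_i(r)=\int_1^\infty\xi^{-i-k/2}e^{-r^2/2\xi}d\xi,\qquad c_*=\int_0^\infty s^{-p/2}e^{-1/2s}ds.$$

**LEMMA A2.** *If $A\to\infty$ with $\tau\asymp\log A$ and $r^2=O(\log A)$, then*

$$\begin{aligned}N&\sim\Lambda J_0(r)+c_*\rho^{2-p},\\ bN&\sim\Lambda J_1(r)+(p-2)c_*\rho^{-p},\\ aN&\sim\Lambda J_0(r)/A+(p-2)c_*\rho^{-p}.\end{aligned}$$

*Proof.* Split the integrals at $\xi=A/\tau$.

Below this point, the ratio of $F(\xi)$ to $\Lambda\xi^{-k/2}e^{-r^2/2\xi}$ is at most $e^{1/2}$, and it tends to 1 uniformly on $\xi\le\sqrt A$. The part of $J_i$ beyond $\sqrt A$ is $O(A^{-1/4})$, while $J_i(r)\ge c\langle r\rangle^{-k}$ for $i=0,1$. This gives the first terms.

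Above this point, substitute $\xi=\rho^2s$, so that $s\ge\tau^{-2}$. Then $\rho^pF\to s^{-p/2}e^{-1/2s}$. Since $1/\tau\le\sqrt s$, the function $\rho^pF$ is at most $s^{-p/2}\exp\{-1/(2s+2\sqrt s)\}$. Dominated convergence and $\int_0^\infty s^{-p/2-1}e^{-1/2s}ds=(p-2)c_*$ give the second terms. □

### II. Proof of Theorem 5.1

Fix $s>0$ and let $Q=I+s\varepsilon_0B$, so that

$$\operatorname{tr}(QS)=-T+s\varepsilon_0\operatorname{tr}(BS).$$

Since the cones are convex and contain $I$, it suffices to prove the following for large $A$. First, $Q\in\hat{\mathcal M}(G_A)$ if $s<1$, but not if $s>1$. Second, $Q\in\mathcal M(G_A)$ if $s<\sqrt2$, but not if $s>\sqrt2$.

*Lower bound for $\hat\varepsilon$.* Suppose $\operatorname{tr}(QS)>0$ at a sequence of points, with $A\to\infty$. By (A1), $T=O(b/\sqrt A)$, so Lemma A1 applies. It gives $T\ge\{2-o(1)\}b\gamma\varepsilon_0$, while (A1) gives $\operatorname{tr}(BS)\le2b\{\gamma+o(1)\}$. Hence $s\ge1$.

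*Lower bound for $\varepsilon$.* Suppose $E_\theta\operatorname{tr}(QS)>0$ at a sequence of points $\theta$, with $A\to\infty$. Below, functions without an expectation sign are evaluated at $\theta$.

By (A1) and (A5), both $E_\theta T$ and $T$ are $O(b/\sqrt A)$. So Lemma A1 applies at $\theta$, and the averaging property holds. By (A4),

$$b\,e^{-r^2/4-O(r)}\le E_\theta d=O(b/\sqrt A),$$

which gives $r^2\ge\{2-o(1)\}\log A$. From (A6), (A1) and the averaging property,

$$E_\theta T\ge\{2\sqrt2-o(1)\}b\gamma\varepsilon_0,\qquad E_\theta\operatorname{tr}(BS)\le2b\{\gamma+o(1)\}.$$

Hence $s\ge\sqrt2$.

*Upper bounds.* Fix $\sigma>1$. Take $y=re$, where $r^2=\sigma\log A$ and $e$ attains the maximum in the definition of $\gamma$. For $k-\frac32\le\tau/\log A\le k-\frac12$, Lemma A2 gives

$$N\sim c_*\rho^{2-p},\qquad\rho^2a\to p-2,\qquad\rho rb=A^{(k-1)/2+o(1)}e^{-\tau/2}+o(1).$$

The last quantity tends to $\infty$ at one end of this range and to 0 at the other. So we may choose $\tau$ with $\rho rb=p-2$, and then necessarily $\tau\sim(k-1)\log A$.

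At this point $h=O(1/A)=o(b)$, and

$$\rho^2a^2+r^2b^2\sim2b(p-2)r/\rho\sim2b\gamma\varepsilon_0\sqrt\sigma.$$

Also $b\rho^2\to\infty$, so $bN\sim\Lambda J_1(r)$. Consequently $d=bA^{-\sigma/2+o(1)}=o(b/\sqrt A)$, and (A1) gives

$$\operatorname{tr}(QS)=2b\gamma\varepsilon_0\{s-\sqrt\sigma+o(1)\}.\tag{A8}$$

If $s>1$, choose $1<\sigma<s^2$. Then $Q\notin\hat{\mathcal M}(G_A)$ for large $A$.

If $s>\sqrt2$, choose $2<\sigma<s^2$, and let $\theta$ be the point just constructed. By (A4), $E_\theta d=bA^{-\sigma/4+o(1)}=o(b/\sqrt A)$. The averaging property then shows that (A8) also holds for $E_\theta\operatorname{tr}(QS)$. Thus $Q\notin\mathcal M(G_A)$ for large $A$. □

### III. Proof of Proposition 5.2

Fix $\lambda>0$. For large $A$, choose $z_A\in H$ with $\Lambda=\lambda c_*\rho^{2-p}$ and $\tau\sim(k-2)\log A$. A bounded shift of $z_A$ changes $\tau$ by $o(1)$. Lemma A2 therefore gives, for each $x$,

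$$\frac{N(z_A+x)}{c_*|z_A|^{2-p}}\to1+\lambda\psi(x),\qquad\psi(x)=J_0(|Px|).$$

By Lemma 2.1(ii) and the Arzelà–Ascoli theorem, the first two derivatives converge as well, and the matrices $S$ are uniformly bounded.

Let $e$ attain the maximum in the definition of $\gamma(Q)$. By (2.2), the excess risk at $z_A+re$ converges, as $A\to\infty$, to

$$E_{re}\Big[\frac{2\lambda\operatorname{tr}(Q\nabla^2\psi)}{1+\lambda\psi}-\frac{\lambda^2\,\nabla\psi^tQ\nabla\psi}{(1+\lambda\psi)^2}\Big]=2\lambda\,E_{re}\operatorname{tr}(Q\nabla^2\psi)+O(\lambda^2).$$

The function $\psi$ is a multiple of the $k$-dimensional $m_0$. By Lemma 2.1(i) and dominated convergence, $E_{re}\operatorname{tr}(Q\nabla^2\psi)\sim c\,\gamma(Q)\,r^{-k}$ as $r\to\infty$. Choosing first $r$ large and then $\lambda$ small makes the limiting excess risk positive. □
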